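\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the Generalisation Bounds\\
for Metric and Similarity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularised metric and similarity learning minimise a hinge loss averaged over
all pairs of training examples. Cao, Guo and Ying bounded the generalisation
error of these methods, for an arbitrary matrix norm, by a Rademacher average of
the dual norm. Their proof passes through a block lemma for U-statistics,
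symmetrisation and the Ledoux--Talagrand contraction principle. In this paper we
replace these three results by two observations of a few lines each. The first
writes the generalisation gap as one conditional expectation. The second removes
the hinge from all pairs at once, with no induction, by comparing two maximisers.
The proof is self-contained and treats metric and similarity learning together.
It gives the full uniform bound, with the best possible coefficient for the
Rademacher average.
\end{abstract}

\section{Introduction}

Metric and similarity learning fit a matrix to labelled data so that examples
from one class are judged close and examples from different classes are judged
far apart. The training error is an average over pairs. Its analysis meets two
obstacles: pairs which share an example are dependent, and the loss is not linear
in the matrix.

Jin, Wang and Zhou \cite{Jin} used stability to analyse Frobenius-norm
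regularisation. Cao, Guo and Ying \cite[Theorems 3 and 4]{CGY} obtained a uniform
bound which allows any matrix norm and a learned offset, and this is the result
we reprove. Other analyses lead to different statements, which involve covering
numbers \cite{BH} or assume independent training pairs \cite{VB}.

Apart from concentration and the definition of the dual norm, the argument of
\cite{CGY} rests on three general results:
\begin{enumerate}
\item[(i)] a comparison of the supremum of U-statistics with that of averages
over independent blocks \cite{Hoe,CLV};
\item[(ii)] symmetrisation, which introduces a second empirical error, exchanges
terms between the two samples and splits the supremum in two \cite{BM};
\item[(iii)] the contraction principle \cite[Theorem 4.12]{LT}, which is proved
by removing the nonlinearity from one coordinate at a time.
\end{enumerate}
Later work on such errors starts from the same block reduction, see e.g.\
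\cite{CBC,LB}. The shortest existing route known to us keeps (i) and (ii) and
uses the one-sided form of (iii) \cite{MZ}, \cite[Lemma 26.9]{SB}, which is also
proved coordinate by coordinate. That route yields the same constants as ours,
so our contribution lies in the argument.

In this paper, (i) and (ii) are replaced by one identity. A fair sign chooses
between a fresh pair and a random training pair, and the generalisation gap is
twice the mean of the signed loss. In place of (iii) we write the hinge as
$t_+=t+t_-$ and show that, at the maximiser of the signed losses, the term $t_-$
makes a nonpositive contribution on average. It can therefore be discarded from
every pair simultaneously, and what remains is linear. The only other tool is
McDiarmid's inequality, used as in \cite{CGY} and proved in the Appendix.

Both observations have precedents. For losses of a single example, the identity
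underlies the membership experiment of Yeom et al.\ \cite[Theorem 2]{Yeom}. It is
stated by Wang and Mao \cite[Lemma 4.1]{WM} in the supersample setting of
\cite{SZ}, and they point out that it implies a Rademacher bound. We combine it
with Hoeffding's random pairing \cite{Hoe}. Comparing the maximisers of two
objectives is a standard device of monotone comparative statics \cite{Top}. The
usual proofs of (iii) also examine two maximisers, but they change the objective
and maximise afresh after each coordinate. We keep one family of maximisers
throughout, which is possible because the hinge is monotone. We have not seen
this shortcut elsewhere.

Section \ref{sec:model} puts the two learning problems in a common form, and
Section \ref{sec:bounds} contains the proof. Section \ref{sec:exm} gives two
examples, and Section \ref{sec:conclusion} discusses the scope of the argument.

\medskip
\noindent{\bf Notation:} We write $t_+=\max(t,0)$, $t_-=\max(-t,0)$ and
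$\langle A,M\rangle=\mathrm{Tr}(A^\top M)$. Fix any norm $\|\cdot\|$ on the
space $\Sym$ of symmetric $d\times d$ matrices. For $A\in\R^{d\times d}$ put
$\|A\|_\ast=\sup\{\langle A,M\rangle:M\in\Sym,\ \|M\|\le1\}$, so that
$|\langle A,M\rangle|\le\|A\|_\ast\|M\|$ for $M\in\Sym$. Rademacher variables are
independent and uniform on $\{-1,1\}$. Throughout, $n\ge2$ and
$m=\lfloor n/2\rfloor$, so $m\ge n/4$.

\section{Metric/Similarity Learning Formulation}\label{sec:model}

Let $\bz=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\rho$ on
$\Z=\X\times\Y$, where $\X\subseteq\R^d$. Set $r(y,y')=1$ if $y=y'$ and
$r(y,y')=-1$ otherwise. To a pair of examples $w=((x,y),(x',y'))$ we attach a
matrix and a sign:
\begin{equation}\label{eq:cases}
\begin{array}{lll}
A(w)=(x-x')(x-x')^\top, & \eta(w)=r(y,y') & \text{for metric learning},\\[2pt]
A(w)=x(x')^\top, & \eta(w)=-r(y,y') & \text{for similarity learning}.
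\end{array}
\end{equation}
Thus $\langle A(w),M\rangle$ is the distance $d_M(x,x')=(x-x')^\top M(x-x')$ in
the first case and the similarity $x^\top Mx'$ in the second.

A parameter $\theta=(M,b)\in\Sym\times\R$ consists of a matrix and an offset.
Its loss on $w$ is $g(\theta,w)_+$, where
\[
g(\theta,w)=1+\eta(w)\bigl(\langle A(w),M\rangle-b\bigr).
\]
The empirical and true errors are
\[
\E_\bz(\theta)=\frac1{n(n-1)}\sum_{i\ne j}g\bigl(\theta,(z_i,z_j)\bigr)_+,
\qquad
\E(\theta)=\EX_{w\sim\rho\otimes\rho}\,g(\theta,w)_+ .
\]
For $\lambda>0$, both methods of \cite{CGY} solve
\begin{equation}\label{eq:model}
\min_{M\in\Sym,\ b\in\R}\ \bigl\{\E_\bz(M,b)+\lambda\|M\|^2\bigr\}.
\end{equation}

\section{Statistical Generalisation Analysis}\label{sec:bounds}

We first place a solution of (\ref{eq:model}) in a fixed compact set, and then
bound $\E-\E_\bz$ uniformly on that set. Let
$X_\ast=\sup_{w\in\Z\times\Z}\|A(w)\|_\ast$. We assume $X_\ast<\infty$, since
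the bound is otherwise vacuous.

\subsection{Bounding the Solutions}

As in \cite{CGY}, consider
\[
\F=\bigl\{(M,b):\ \|M\|\le1/\sqrt\lambda,\ \ |b|\le1+X_\ast\|M\|\bigr\}.
\]
The idea of shifting the offset comes from \cite{Chen,CGY}. Here it is enough to
clip it.

\begin{lemma}\label{lem:sol}
For every $\bz$, problem (\ref{eq:model}) has a minimiser in $\F$.
\end{lemma}

\begin{proof}
Fix $M$ and put $c=1+X_\ast\|M\|$. On each of the half-lines $b\ge c$ and
$b\le-c$, the loss of a pair vanishes if $\eta(w)b>0$ and is nondecreasing in
$|b|$ if $\eta(w)b<0$. So clipping $b$ to $[-c,c]$ does not increase the
objective. Moreover, a point with $\lambda\|M\|^2>1$ is worse than $(0,0)$, where
the objective equals $1$. Hence the minimum of the continuous objective over the
compact set $\F$ is a global minimum.
\end{proof}

From now on $\theta_\bz=(M_\bz,b_\bz)$ is any minimiser in $\F$. This covers the
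minimisers to which \cite[Section 3.1]{CGY} restricts attention.

\subsection{Generalisation Bounds}

With Rademacher variables $\sigma_1,\dots,\sigma_m$ independent of $\bz$, the
complexity introduced in \cite{CGY} is
\[
R_n=\frac1m\,\EX\Bigl\|\sum_{i=1}^m\sigma_iA(z_i,z_{m+i})\Bigr\|_\ast .
\]
Put $\Delta(\bz)=\sup_{\theta\in\F}[\E(\theta)-\E_\bz(\theta)]$. All suprema
over $\F$ below are of functions continuous in $\theta$, so they are attained
and measurable.

\begin{theorem}\label{thm:main}
In either case of (\ref{eq:cases}) and for every $0<\delta<1$, with probability
at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{split}
\E(\theta_\bz)-\E_\bz(\theta_\bz)&\le\Delta(\bz)\\
&\le\frac{2R_n}{\sqrt\lambda}+\frac{4(1+X_\ast/\sqrt\lambda)}{\sqrt n}
+2\Bigl(1+\frac{X_\ast}{\sqrt\lambda}\Bigr)\sqrt{\frac{2\ln(1/\delta)}{n}} .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
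The first inequality holds because $\theta_\bz\in\F$. We obtain the second in
three steps. Write $K=1+X_\ast/\sqrt\lambda$, so that $|b|\le K$ and
$0\le g(\theta,w)_+\le2K$ on $\F$.

\medskip
\noindent{\bf\em Step 1: the gap is a conditional expectation.}
Independently of $\bz$ and of one another, draw Rademacher variables
$\sigma_1,\dots,\sigma_m$, a uniform permutation $\pi$ of $\{1,\dots,n\}$ and
fresh pairs $w'_1,\dots,w'_m\sim\rho\otimes\rho$. Define
\[
w_i=\begin{cases}w'_i&\text{if }\sigma_i=1,\\
(z_{\pi(i)},z_{\pi(m+i)})&\text{if }\sigma_i=-1,\end{cases}
\qquad
S_\sigma(\theta)=\sum_{i=1}^m\sigma_i\,g(\theta,w_i)_+ .
\]
Given $(\sigma,\pi)$, the $w_i$ are made of $2m$ independent draws from $\rho$.
Hence $(w_1,\dots,w_m)$ is an i.i.d.\ sample from $\rho\otimes\rho$ which is
independent of $\sigma$. If we condition on $\bz$ instead, $w_i$ is a fresh pair
when $\sigma_i=1$, and is uniform over the $n(n-1)$ training pairs when
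$\sigma_i=-1$. Therefore, for all $\theta\in\F$,
\begin{equation}\label{eq:gap}
\E(\theta)-\E_\bz(\theta)=\frac2m\,\EX\bigl[S_\sigma(\theta)\bigm|\bz\bigr]
\le\frac2m\,\EX\Bigl[\max_\F S_\sigma\Bigm|\bz\Bigr].
\end{equation}

\medskip
\noindent{\bf\em Step 2: the hinge can be dropped at the maximiser.}
Fix $w_1,\dots,w_m$. For each $\sigma\in\{-1,1\}^m$, let $\theta_\sigma$ be the
lexicographically first maximiser of $S_\sigma$ on $\F$, which exists by
compactness. Suppose that $\sigma_i=1$ and that $\tau$ is $\sigma$ with this sign
reversed. We claim that $g(\theta_\sigma,w_i)\ge g(\theta_\tau,w_i)$. Otherwise,
since $S_\sigma=S_\tau+2g(\cdot,w_i)_+$, we would have
\[
0\le S_\sigma(\theta_\sigma)-S_\sigma(\theta_\tau)
\le S_\tau(\theta_\sigma)-S_\tau(\theta_\tau)\le0 .
\]
Both points would then maximise both functions, and the lexicographic rule would
give $\theta_\sigma=\theta_\tau$, a contradiction.

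Since $t_-$ is nonincreasing in $t$, pairing each such $\sigma$ with its $\tau$
shows that $\EX_\sigma[\sigma_i\,g(\theta_\sigma,w_i)_-]\le0$ for every $i$. Now
$t_+=t+t_-$ gives
\begin{equation}\label{eq:drop}
\EX_\sigma\max_\F S_\sigma
=\EX_\sigma\sum_{i=1}^m\sigma_i\,g(\theta_\sigma,w_i)_+
\le\EX_\sigma\sum_{i=1}^m\sigma_i\,g(\theta_\sigma,w_i).
\end{equation}

\medskip
\noindent{\bf\em Step 3: duality and concentration.}
With the $w_i$ still fixed, $\varepsilon_i=\sigma_i\eta(w_i)$ are again
Rademacher variables. For every $\theta\in\F$,
\[
\sum_{i=1}^m\sigma_i\,g(\theta,w_i)\le\sum_{i=1}^m\sigma_i
+\frac1{\sqrt\lambda}\Bigl\|\sum_{i=1}^m\varepsilon_iA(w_i)\Bigr\|_\ast
+K\Bigl|\sum_{i=1}^m\varepsilon_i\Bigr| .
\]
Insert this in (\ref{eq:drop}) and average over the $w_i$. The first two terms
have means $0$ and $mR_n/\sqrt\lambda$. The third has mean at most $K\sqrt m$, by
the Cauchy--Schwarz inequality. So (\ref{eq:gap}) yields
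\begin{equation}\label{eq:mean}
\EX\Delta\le\frac2m\,\EX\max_\F S_\sigma
\le\frac{2R_n}{\sqrt\lambda}+\frac{2K}{\sqrt m}
\le\frac{2R_n}{\sqrt\lambda}+\frac{4K}{\sqrt n}.
\end{equation}
Finally, replacing one example alters at most $2(n-1)$ of the $n(n-1)$ losses in
$\E_\bz(\theta)$, each by at most $2K$. It therefore alters $\Delta$ by at most
$4K/n$. By Lemma \ref{lem:McD} in the Appendix,
$\Delta\le\EX\Delta+2K\sqrt{2\ln(1/\delta)/n}$ with probability at least
$1-\delta$, which proves (\ref{eq:main}).
\end{proof}

The two cases of Theorem \ref{thm:main} imply Theorems 3 and 4 of \cite{CGY},
respectively. There the last term of (\ref{eq:main}) is the same, and the first
two are replaced by the larger quantities $4R_n/\sqrt\lambda$ and
$4(3+2X_\ast/\sqrt\lambda)/\sqrt n$.

\section{Estimation of $R_n$ and Discussion}\label{sec:exm}

Since $R_n$ and $X_\ast$ are unchanged, the estimates for particular norms in
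\cite[Section 4]{CGY} can be substituted into (\ref{eq:main}). We illustrate this
with the simplest of them.

\begin{example}[Frobenius norm]
For metric learning with the Frobenius norm, $X_\ast$ is the squared Euclidean
diameter of $\X$, and the first two terms of (\ref{eq:main}) sum to at most
$(4+8X_\ast/\sqrt\lambda)/\sqrt n$.
\end{example}

\begin{proof}
This norm is self-dual, and $\|uu^\top\|=u^\top u$. The cross terms in
$\EX\|\sum_i\sigma_iA(z_i,z_{m+i})\|^2$ vanish, so this expectation is at most
$mX_\ast^2$. Hence $R_n\le X_\ast/\sqrt m\le2X_\ast/\sqrt n$.
\end{proof}

The next example shows that, for general norms, the short argument loses nothing
in the coefficient of $R_n$.

\begin{example}[An extremal norm]
The bound on $\Delta(\bz)$ in (\ref{eq:main}) becomes false if
$2R_n/\sqrt\lambda$ is replaced by $\kappa R_n/\sqrt\lambda$ with a constant
$0\le\kappa<2$.
\end{example}

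\begin{proof}
Consider metric learning with $\lambda=1$, $d=n^3$, a single label, and inputs
uniform on the standard basis $\X=\{e_1,\dots,e_d\}$. Let $\|M\|$ be the largest
of the numbers $|M_{kk}|$ and $|d_M(e_k,e_\ell)|$. This is a norm on $\Sym$ for
which $R_n\le X_\ast\le1$.

With probability at least $1-1/n$ the training inputs are distinct. In that
event let $M$ have zero diagonal, and for $k\ne\ell$ let $M_{k\ell}=1/2$ if $e_k$
and $e_\ell$ are both training inputs and $M_{k\ell}=-1/2$ otherwise. Then
$d_M(e_k,e_\ell)=-2M_{k\ell}$, so $(M,0)\in\F$. Its loss is $0$ on training pairs
and $2$ on all other pairs of distinct inputs. Thus
$\Delta(\bz)\ge2(1-n^2/d^2-1/d)$, which tends to $2$ as $n\to\infty$. For fixed
$\delta$, the modified bound is at most $\kappa+O(n^{-1/2})$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have derived the bounds of Cao, Guo and Ying from one conditional expectation,
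one comparison of two maximisers, duality and McDiarmid's inequality. We close
with two comments on what the argument uses.

Firstly, Step 2 needs only compactness of $\F$, with no convexity or symmetry.
Step 1 needs no symmetry of the loss in its two examples, and it works in the
same way for triplets with $m=\lfloor n/3\rfloor$.

Secondly, the hinge enters Step 2 only because $t_+$ is nondecreasing and
$t_+-t$ is nonincreasing. Hence (\ref{eq:mean}) remains true when $t_+$ is
replaced by any nondecreasing $1$-Lipschitz function, such as $\ln(1+e^t)$,
although Lemma \ref{lem:sol} would have to be revisited. Step 2 does not prove
the contraction principle for non-monotone Lipschitz maps. The theorem does not
need that generality, and giving it up is what removes the induction.

\section*{Appendix}

We include the classical proof \cite{Hoe,McD} of the concentration inequality
used in Step 3.

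\begin{lemma}[McDiarmid's inequality]\label{lem:McD}
Let $f$ be a bounded measurable function of independent variables
$z_1,\dots,z_n$ which changes by at most $c>0$ when one variable is replaced.
Then $f\le\EX f+c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $D_k=\EX[f\mid z_1,\dots,z_k]-\EX[f\mid z_1,\dots,z_{k-1}]$. Given
$z_1,\dots,z_{k-1}$, this variable has mean zero and, by independence, lies in an
interval of length $c$. The function
$\psi(s)=\ln\EX[e^{sD_k}\mid z_1,\dots,z_{k-1}]$ satisfies $\psi(0)=\psi'(0)=0$.
Also $\psi''(s)\le c^2/4$, because $\psi''(s)$ is the variance of a distribution
on that interval. So $\psi(s)\le c^2s^2/8$, and successive conditioning gives
$\EX e^{s(f-\EX f)}\le e^{nc^2s^2/8}$. For $u>0$, Markov's inequality with
$s=4u/(nc^2)$ yields $\Pr\{f-\EX f\ge u\}\le e^{-2u^2/(nc^2)}$. Take
$u=c\sqrt{n\ln(1/\delta)/2}$.
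\end{proof}

\end{document}
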